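# Can Repeated MIMO Graph Convolutions Amplify Communities in Sparse Block Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolution amplifies components of the graph Fourier basis. We ask whether this basis contains the component that node classification needs. We consider the giant component of a stochastic block model with an irreducible aperiodic class transition matrix and a constant expected degree $d>1$ shared by all classes. The answer is negative at every signal-to-noise ratio. As the graph grows, no eigenvector of the normalized Laplacian, the adjacency matrix, or the combinatorial Laplacian stays correlated with the labels, unless a positive fraction of all eigenvalues approach its eigenvalue. The proof also shows that the limiting spectral measure has an absolutely continuous part whose density is positive almost everywhere on its support. Consequently, a linear network that repeats one MIMO graph convolution of bounded width and filter order cannot recover the labels from vanishingly weak features, for any weights and depth independent of the graph size. Repeating one localized convolution with two computational graphs does so everywhere above the Kesten–Stigum threshold.

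## 1 Introduction

Many graph neural networks are derived as approximations of a convolution in the graph Fourier domain. Roth and Liebig [2025] carry out this derivation in the multi-input multi-output (MIMO) case. Their MIMO graph convolution (MIMO-GC) can amplify a different Fourier component in each channel, and they propose localized MIMO graph convolutions (LMGCs) as an efficient approximation. The benefit of selecting components depends on whether some component carries the labels.

The standard model for this question is the sparse stochastic block model. Its leading eigenvectors are known to be captured by hubs and dangling trees. This leaves open whether an informative eigenvector survives deeper in the spectrum, at least when the communities are strong. If it did, a MIMO-GC could select and amplify it.

We show that it does not survive. For any constant degree, the labels spread over an unbounded number of eigenvectors, apart from macroscopically degenerate eigenvalues. In contrast, a simple LMGC amplifies the labels whenever the model is above the Kesten–Stigum threshold. On this task, localization adds a capability that the repeated MIMO-GC lacks. For the block models of Section 2, in the limit of large graphs, our contributions are:

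- The spectral measure of the labels has exactly the same atoms as the eigenvalue distribution. This excludes an informative eigenvector anywhere in the spectrum outside these atoms, at every signal-to-noise ratio (Section 3).
- For every $d>1$, the eigenvalue distribution has an absolutely continuous part with almost everywhere positive density. The key is a lower bound on the probability of resonances that needs no continuous randomness (Section 3).
- Repeated linear MIMO-GCs of bounded width and order fail on weak features at every depth. Above the Kesten–Stigum threshold, a repeated LMGC of width two succeeds (Sections 3 and 4).

## 2 Preliminaries

Fix $d>1$ and an irreducible aperiodic stochastic matrix $P$ on finitely many classes that is reversible with respect to a distribution $\pi$. Each of $N$ nodes draws its class independently from $\pi$. Nodes of classes $i$ and $j$ are joined independently with probability $dP_{ij}/(N\pi_j)$. We keep the largest connected component and denote its size by $n$. All graph limits are for $N\to\infty$.

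Let $\theta$ be an eigenvalue of $P$ other than $1$, so that $|\theta|<1$. The *label signal* $\sigma\in\mathbb R^n$ evaluates a corresponding unit eigenvector in $L^2(\pi)$ at the class of each node. Every centered function of the classes is a linear combination of such signals. For two symmetric classes, $\sigma\in\{\pm1\}^n$. The signal-to-noise ratio is $d\theta^2$, and the Kesten–Stigum threshold is $d\theta^2=1$.

Let $A$ and $D$ be the adjacency and degree matrices. We study three operators $M$. Each has a diagonal scaling $S$ and a function $V_z$ such that
$$z-M=S^{-1/2}\big(V_z(D)-A\big)S^{-1/2},$$
and its spectrum lies in the closure of an open interval $\mathcal I$.

| $M$ | $S$ | $V_z(k)$ | $\mathcal I$ |
|---|---|---|---|
| $A_{\rm sym}=D^{-1/2}AD^{-1/2}$ | $D$ | $zk$ | $(-1,1)$ |
| $A$ | $I$ | $z$ | $\mathbb R$ |
| $A-D$ | $I$ | $z+k$ | $(-\infty,0)$ |

The first and third have the eigenvectors of the normalized and combinatorial Laplacian. For orthonormal eigenvectors $u_k$ of $M$ with eigenvalues $\lambda_k$, define
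$$\mu_n=\frac1n\sum_k\delta_{\lambda_k},\qquad \nu_n=\frac1n\sum_k\langle u_k,\sigma\rangle^2\,\delta_{\lambda_k}.$$
These converge weakly in probability to deterministic probability measures $\mu$ and $\nu$ (Appendix A.1). The first describes how white noise is distributed over the frequencies, and the second does so for the labels.

### 2.1 Graph Convolutions

For $M=A_{\rm sym}$ and a matrix-valued filter $\Theta(\lambda)$, the MIMO-GC is
$$\Theta*X=\sum_k u_ku_k^TX\,\Theta(\lambda_k).$$
An LMGC is a map $X\mapsto\sum_{k=1}^K\tilde A^{(k)}XW^{(k)}$ whose $K$ computational graphs $\tilde A^{(k)}$ are supported on edges and self-loops.

The input features are $X=\varepsilon\,\sigma b^T+\Xi$. Here $b$ is a unit vector of fixed dimension, $\varepsilon>0$ is the feature strength, and $\Xi$ has independent standard Gaussian entries. For an output channel $y$ of a network whose weights and depth do not depend on $n$, let $\operatorname{cor}(y)$ be the limit in probability of $|\langle y,\sigma\rangle|/(\|y\|\|\sigma\|)$, with $\operatorname{cor}(0)=0$. The input channels have correlation at most $\varepsilon$.

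## 3 MIMO Graph Convolutions on Sparse Graphs

An eigenvector that carries a constant share of $\|\sigma\|^2$ produces an atom of $\nu$. Our main result determines all such atoms.

**Theorem 1 (No Community Component).** *For each of the three operators, every $d>1$, and every $|\theta|<1$, the measures $\nu$ and $\mu$ have the same atoms.*

The measure $\mu$ does not depend on the classes. Its atoms are degeneracies that are already present in the Erdős–Rényi graph, such as those caused by pairs of identical dangling trees. Communities therefore create no eigenvalue of their own, however strong they are.

**Corollary 1 (Eigenvectors).** *For every $\gamma>0$ there are $\delta>0$ and a sequence $r_N\to0$ such that the following holds with probability tending to one. If a unit eigenvector $u$ of $M$ satisfies $\langle u,\sigma\rangle^2\ge\gamma n$, then at least $\delta n$ eigenvalues lie within $r_N$ of its eigenvalue.*

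The cause is resonance. An informative eigenvector would drive every branch of the graph at its eigenvalue $E$. A branch within distance $r$ of resonance responds with energy of order $r^{-2}$. If such branches have frequency of order at least $r$, the mean energy is infinite.

Lower bounds on resonance probabilities usually come from a continuously distributed parameter, and an unweighted graph has none. We obtain one from branching. A *planted tree* is a Poisson$(d)$ Galton–Watson tree whose root has one additional edge to an external parent.

**Proposition 1 (Resonances).** *Let $d>1$ and $E\in\mathcal I$. Suppose that a real measurable function $\Gamma$ of a planted tree $\tau$ almost surely satisfies*
$$\Gamma(\tau)\Big(V_E(k+1)-\sum_{i=1}^k\Gamma(\tau_i)\Big)=1,\tag{1}$$
*where $\tau_1,\dots,\tau_k$ are the subtrees of the children of the root. Then there is $c>0$ such that, for all Borel sets $B$,*
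$$\Pr\big(\Gamma(\tau)\in B,\ \tau\text{ infinite}\big)\ge c\int_B\frac{dx}{1+x^2}.$$

The same bound shows that noise is present at almost every frequency.

**Theorem 2 (Positive Spectral Density).** *For each of the three operators and every $d>1$, the absolutely continuous part of $\mu$ has positive density at Lebesgue-almost every point of $\mathcal I$.*

We now apply these results to the amplification of components by repetition.

**Definition 1.** A *repeated MIMO-GC of complexity $m$* consists of a linear encoder into at most $m$ channels, any number $L$ of applications of one MIMO-GC, and a linear readout. The entries of its filter are real rational functions of degree at most $m$ without poles in $[-1,1]$.

This covers linear networks with layers $A_{\rm sym}XW$, even with untied weights. It also covers personalized PageRank iterations, weight-tied MIMO polynomials, and their linear equilibrium models. The resulting frequency response may be arbitrarily sharp.

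**Theorem 3 (No Amplification).** *For every $d>1$, $|\theta|<1$, and $m\in\mathbb N$,*
$$\lim_{\varepsilon\to0}\ \sup\ \operatorname{cor}(y)=0,$$
*where the supremum is over all repeated MIMO-GCs of complexity $m$. The weights and depth may depend on the model and on $\varepsilon$, but not on $n$.*

This is consistent with the universality of the MIMO-GC [Roth and Liebig, 2025, Proposition 1], where the filter is chosen after the realized input is known.

## 4 Localized MIMO Graph Convolutions

The computational graphs of an LMGC need not commute, so it is not restricted to the Fourier basis.

**Example 1 (Non-Backtracking LMGC).** On two channels, define
$$X'=AX\begin{pmatrix}1&0\\0&0\end{pmatrix}+(D-I)^{1/2}X\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
This LMGC has $K=2$ and no tuned parameter. It is the non-backtracking recursion of Krzakala et al. [2013], written with two computational graphs.

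**Proposition 2 (Amplification).** *Let $d\theta^2>1$. Apply Example 1 to $[Xb,\,0]$ for $L$ steps, and let $y_L$ be the first channel. There is $c>0$, depending only on the block model, such that*
$$\operatorname{cor}(y_L)\ge\frac{c\,\varepsilon}{\sqrt{\varepsilon^2+(d\theta^2)^{-L}}}.$$

This is the standard Kesten–Stigum second-moment calculation, which we include for comparison. A depth of $O(\log(1/\varepsilon))$ gives constant correlation. Together with Theorem 3, it separates repeated LMGCs from repeated MIMO-GCs throughout the region $d\theta^2>1$.

## 5 Related Work

**Spectral Methods on Sparse Graphs.** High-degree nodes determine the top of the adjacency spectrum [Krivelevich and Sudakov, 2003], and the corresponding eigenvectors localize [Hiesmayr and McKenzie, 2025]. Dangling sets play a similar role for the normalized Laplacian [Zhang and Rohe, 2018]. These results concern the edge of the spectrum. Kawamoto and Kabashima [2015] estimate detectability thresholds and localization for Laplacians by non-rigorous methods. Dall'Amico et al. [2020] remark that information at a non-isolated eigenvalue is likely to spread over neighboring eigenvectors. Theorem 1 proves this spreading for the three classical operators.

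Regularized operators can keep the informative eigenvalue outside the bulk [Le et al., 2017]. The Bethe Hessian [Saade et al., 2014; Stephan and Zhu, 2025] recovers communities down to the Kesten–Stigum threshold for all $d>1$ [Dong and McKenzie, 2026]. Our results show that changing the operator cannot be replaced by searching the original spectrum for an informative nondegenerate component.

**Spectra of Random Trees.** For the adjacency matrix, the limiting spectral measure has a dense set of atoms [Salez, 2015] and a continuous part exactly when $d>1$ [Bordenave et al., 2017]. Arras and Bordenave [2023] prove absolutely continuous spectrum for large $d$. Theorem 2 covers every $d>1$ and almost every energy, but concerns the averaged measure, so it does not assert delocalization.

Our proofs build on several known ideas:

- Wegner [1981] bounds the density of states from below under continuous disorder.
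- Excluding eigenvalues by a divergent inverse-square integral is classical [Simon and Wolff, 1986].
- Branching gives absolute continuity in linear fixed-point equations [Liu, 2001].
- Varjú [2019] gains regularity by convolving measures scale by scale.
- Our growth estimate for matrix products follows Furstenberg [1963].

**Approaches Related to the LMGC.** Bordenave et al. [2018] prove that the non-backtracking operator reaches the Kesten–Stigum threshold, and Chen et al. [2019] build networks from it. Baranwal [2026] studies the value of depth for a related classifier with node features.

## 6 Conclusion

In sparse block models with equal expected degrees, communities create no Fourier component of their own at any signal-to-noise ratio. Repeating a MIMO-GC of bounded complexity therefore cannot recover them from vanishingly weak features, while two local computational graphs can do so above the Kesten–Stigum threshold.

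The negative results are asymptotic and give no rates. For large $d$, resonant branches are rare, and we expect the effect to require very large graphs. Theorem 3 does not cover nonlinear networks or filters whose complexity grows as $\varepsilon\to0$. Extending it to all continuous filters requires excluding a continuous part of $\nu$ that is singular with respect to $\mu$, which we leave open.

## A Mathematical Details

### A.1 The Limiting Tree

Let $T$ be a Poisson$(d)$ Galton–Watson tree with root $o$, conditioned to be infinite. Assign classes by running the stationary chain $P$ along its edges. Then
$$\mathbb E[\sigma_u\sigma_v\mid T]=\theta^{\operatorname{dist}(u,v)}.\tag{2}$$
For adjacent $p,u$, let $T_{u|p}$ be the component of $u$ after deleting their edge. Degrees are always taken in $T$. We use three standard facts [Aldous and Lyons, 2007; van der Hofstad, 2024].

1. The labeled giant component converges locally in probability to $T$.
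2. The *mass transport principle* holds: $\mathbb E\sum_v\Phi(o,v)=\mathbb E\sum_v\Phi(v,o)$ for nonnegative isomorphism-invariant $\Phi$. In particular, an almost sure property of the root holds at all vertices.
3. Under the measure $\mathbb E\sum_{p\sim o}$, the pair $(T_{o|p},T_{p|o})$ is, up to a constant factor, a pair $(\tau,\tau')$ of independent planted trees restricted to the event that at least one is infinite.

A square-integrable function $\psi$ of the rooted labeled tree defines a field $\psi(v)$ by moving the root. By mass transport, $M$ acts symmetrically on the span of the fields $M^k\sigma$. Let $\mathcal H$ be the closure of this span under $\|\psi\|^2=\mathbb E|\psi(o)|^2$.

A symmetric nonnegative matrix $Q$ with row sums $q_v$ satisfies $\mathbf 1^TQ^k\mathbf 1\le\sum_vq_v^k$, by Hölder's inequality for its stationary random walk. The same holds in expectation on $T$. Taking $Q=A+D$ bounds the limiting $k$-th moments by $(Ck)^k$ and gives uniform integrability on the finite graphs.

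Local convergence and the method of moments now give $\mu_n\to\mu$ and $\nu_n\to\nu$. By Nelson's analytic vector theorem, $M$ is essentially self-adjoint on $\mathcal H$ and almost surely on $\ell^2(T)$. The same holds on planted trees, since cutting an edge is a bounded perturbation. The measure $\nu$ is the spectral measure of $\sigma\in\mathcal H$, and $\mu$ is the expected spectral measure of $e_o\in\ell^2(T)$.

Write $s_v=S_{vv}$. We call $\varphi$ *square-summable* if $\sum_vs_v|\varphi(v)|^2<\infty$. For $\operatorname{Im}z>0$, let $G=(V_z(D)-A)^{-1}$. Let $\Gamma_{u|p}$ be the $(u,u)$ entry of the corresponding inverse on $T_{u|p}$. Then $|\Gamma_{u|p}|\le1/\operatorname{Im}z$. Schur complements give recursion (1) at $z$, as well as
$$G_{uu}^{-1}=\Gamma_{u|p}^{-1}-\Gamma_{p|u},\qquad G_{uu}\Gamma_{p|u}=G_{up}=G_{pp}\Gamma_{u|p}.\tag{3}$$

### A.2 Proofs for Section 3

#### Proof of Theorem 1

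**Step 1: Square-summable responses.** For $\psi\in\mathcal H$, put $\chi=S^{-1/2}\psi$. For vertices $v$ and oriented edges $(p,u)$, define functions on $T$ by
$$h_v(x)=\mathbb E[\chi(x)\sigma_v\mid T],\qquad F_{pu}=h_u-\theta h_p.$$
Fix $T$ and $x$. By (2), the variables $\sigma_u-\theta\sigma_p$ for edges oriented away from $x$ are orthogonal, each with variance $1-\theta^2$. Bessel's inequality and mass transport give
$$\mathbb E\sum_{p\sim o}\ \sum_{x\in T_{p|o}}s_x|F_{po}(x)|^2\le\|\psi\|^2.\tag{4}$$
Thus every $F_{pu}$ is square-summable on $T_{p|u}$.

For any neighbor $p$ of $u$, we have
$$R_u:=(1-\theta^2)h_u-\theta\sum_{v\sim u}F_{uv}=F_{pu}-\theta\sum_{v\sim u,\,v\ne p}F_{uv}.\tag{5}$$
Every term of the last expression is square-summable on $T_{p|u}$. As $p$ is arbitrary, $R_u$ is square-summable on all of $T$.

**Step 2: Separating the two sides of an edge.** Apply Step 1 to $\psi^z=(z-M)^{-1}\sigma$, marking the resulting functions by a superscript $z$. By (2),
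$$\big(V_z(D)-A\big)F^z_{pu}=(1-\theta^2)\,S^{1/2}\,\theta^{\operatorname{dist}(\cdot,u)}\mathbf 1_{T_{u|p}}.$$
The right side vanishes on $T_{p|u}$, so square-summability gives $F^z_{pu}(p)=\Gamma_{p|u}F^z_{pu}(u)$. In (5), the right sides cancel except at $u$. Therefore
$$R_u^z=(1-\theta^2)\sqrt{s_u}\,Ge_u.\tag{6}$$
Define $Z_{pu}(z)=F^z_{pu}(u)/G_{uu}$. Evaluating (5) at $u$ and using (3) and (6) yields
$$Z_{pu}=(1-\theta^2)\sqrt{s_u}+\theta\sum_{v\sim u,\,v\ne p}\Gamma_{v|u}Z_{uv}.\tag{7}$$

Locally uniformly in $z$,
$$|Z_{po}|\le C_z\deg(o)\,\mathbb E\big[|\chi^z(o)|^2\mid T\big]^{1/2}.$$
In particular, $Z_{po}$ is an $L^1$-valued analytic function of $z$.

Let $N_k$ be the size of generation $k$. After $k$ iterations of (7), mass transport bounds the $L^1$ norm of the remainder by
$$(\operatorname{Im}z)^{-k}\,\mathbb E\Big[N_{k+1}\max_{p\sim o}|Z_{po}|\Big]\le C_z'\,(d/\operatorname{Im}z)^k.$$
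Here we used Cauchy–Schwarz and $\mathbb E[\deg(o)^2N_{k+1}^2]=O(d^{2k})$. For $\operatorname{Im}z>d$ the remainder tends to zero, and all other terms depend only on $\tau=T_{o|p}$.

Restrict to the event that $\tau'=T_{p|o}$ is infinite, on which the law is a product measure. The analytic function $Z_{po}-\mathbb E[Z_{po}\mid\tau]$ vanishes for $\operatorname{Im}z>d$, hence identically. On this event, $Z_{po}(z)$ is therefore a function of $\tau$ alone for every $\operatorname{Im}z>0$.

**Step 3: Passing to a real frequency.** Fix $E\in\mathbb R$, and let $z=E+i\eta$ with $\eta\downarrow0$. Then $i\eta\psi^z\to\psi:=\mathbf 1_{\{E\}}(M)\sigma$ in $\mathcal H$.

If $\nu(\{E\})=0$, then $\psi=0$, so $i\eta R_o^z(o)\to0$ in probability. By (6), the spectral measure of $e_o$ almost surely has no atom at $E$. Thus $\mu(\{E\})=0$.

For the converse, assume that $\mu(\{E\})=0$ and $\nu(\{E\})>0$. Apply Step 1 to $\psi$. All resulting functions solve $(V_E(D)-A)\varphi=0$. Since $\mu(\{E\})=0$, this equation almost surely has no nonzero square-summable solution on $T$. Hence $R_u=0$ for all $u$, and iterating (5) gives
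$$(1-\theta^2)h_o=\theta^k\sum F_{pu},$$
where the sum is over the edges from generation $k-1$ to generation $k$.

We have $\mathbb E[\sqrt{s_o}\,h_o(o)]=\nu(\{E\})>0$. Moreover, $T$ almost surely has at least two infinite rays, so for large $k$ every $T_{p|u}$ in the sum is infinite. By mass transport, we obtain:

$(*)$ With positive probability, $\tau'=T_{p|o}$ is infinite and $F_{po}$ is not identically zero on it.

Suppose that $E$ is an endpoint of $\mathcal I$. The quadratic forms of $I\mp A_{\rm sym}$ and $D-A$ are $\frac12\mathbb E\sum_{v\sim o}|\chi(o)\mp\chi(v)|^2$, with the minus sign for $D-A$. Thus $\chi(v)=\pm\chi(u)$ on all edges, with one fixed sign. Then $|F_{po}|$ is constant, which contradicts $(*)$ and (4). Hence $E\in\mathcal I$.

**Step 4: A real solution of (1).** A solution on a planted tree satisfies the equation at all its vertices, given a value at the external parent.

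Almost surely, there is no nonzero square-summable solution with parent value zero. Otherwise, with positive probability, $o$ would have two such branches and a third infinite branch. A nontrivial combination of the two solutions would satisfy the equation at $o$ and extend by zero to a square-summable solution on $T$.

Call a planted tree *good* if it has a square-summable solution with parent value one. This solution is unique and real. Let $\Gamma(\tau)$ be its value at the root. If this value were zero, the solution would vanish on all child subtrees and violate the equation at the root. Thus $\Gamma(\tau)\ne0$, and all child subtrees are good.

Conversely, if all child subtrees are good, they combine to a solution with root value one. Its parent value is nonzero by the preceding argument, so $\tau$ is good and (1) holds.

The probability of being good is therefore a fixed point of $x\mapsto e^{-d(1-x)}$. It exceeds the extinction probability, because finite trees are good and $(*)$ supplies infinite good trees. Hence it equals one, and Proposition 1 applies. The spectral theorem also gives $\Gamma(\tau;E+i\eta)\to\Gamma(\tau)$, since the root vector lies in the range of $E-M$ and $E$ is not an eigenvalue.

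**Step 5: Infinite energy.** On the event that $\tau'$ is infinite, (3) gives the convergence in probability
$$i\eta Z_{po}(E+i\eta)\longrightarrow F_{po}(o)\big(\Gamma(\tau)^{-1}-\Gamma(\tau')\big)=:Z(\tau).$$
By Step 2, the limit depends only on $\tau$. The factor in parentheses is nonzero, since otherwise the two planted solutions would join to a square-summable solution on $T$.

As $F_{po}(p)=\Gamma(\tau')F_{po}(o)$, inequality (4) implies
$$\mathbb E\left[Z(\tau)^2\,\frac{\Gamma(\tau')^2}{\big(\Gamma(\tau)^{-1}-\Gamma(\tau')\big)^2}\ ;\ \tau'\text{ infinite}\right]<\infty.$$
For fixed $\tau$, the expectation of the fraction over $\tau'$ is infinite by Proposition 1. Hence $Z(\tau)=0$ almost surely. Whenever $\tau'$ is infinite, it follows that $F_{po}(o)=0$, and thus that $F_{po}$ vanishes on $\tau'$. This contradicts $(*)$. ∎

#### Proof of Corollary 1

The set $\mathcal F=\{E:\nu(\{E\})\ge\gamma\}$ is finite. By weak convergence in probability, all atoms of $\nu_n$ of mass at least $\gamma$ lie within $o(1)$ of $\mathcal F$ with probability tending to one. If $\mathcal F$ is empty, there are no such atoms. Otherwise, Theorem 1 gives $\delta:=\frac12\min_{E\in\mathcal F}\mu(\{E\})>0$. The claim follows from $\mu_n\to\mu$ when $r_N\to0$ sufficiently slowly. ∎

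#### Proof of Proposition 1

Write $V_E(k+1)=\alpha+\beta k$. Equation (1) for a single vertex forces $\alpha\ne0$. Let $\mathcal L$ be the law of $\xi=\beta-\Gamma$, and define
$$g_w(x)=\beta-\frac1{\alpha+x+w}.$$
We view $g_w$ as an element of $SL_2(\mathbb R)$ acting on the circle $\mathbb P=\mathbb R\cup\{\infty\}$. The circle carries the angular metric of total length one, with open balls $B(x,r)$.

Let $\operatorname{CP}(\lambda)$ denote the compound Poisson law with intensity measure $\lambda$. Equation (1) becomes
$$\mathcal L=(g_0)_*\operatorname{CP}(d\mathcal L).\tag{8}$$
For $0<r\le1/2$, put
$$\ell(r)=\inf_{x\in\mathbb P}\mathcal L(B(x,r))/r.$$
Averaging gives $\ell\le2$. Packing gives $\ell(r')\ge\ell(r)/2$ for $r'\ge r$.

It suffices to show that $\inf_r\ell(r)>0$. Then $\mathcal L$ dominates a multiple of arc length, and finite trees contribute only atoms. Below, the constants $c,C$ may depend on $E$, $d$, and $\mathcal L$, but not on the scales $a$ and $r$.

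**Step 1: Finite trees reach every arc.** Let $\mathcal W$ be the set of finite sums of values $\xi$ of finite trees, including zero. A single vertex has value $t=g_0(0)$, which is nonzero for $E\in\mathcal I$. Stars have the distinct values $g_0(kt)$, which tend to $\beta$. The set $\mathcal W$ contains numbers of both signs:

- For $A$, we have $t=-1/E$, while $g_0(kt)$ has the sign of $E$ for large $k$.
- For $A_{\rm sym}$, the numbers $t=E-1/E$ and $\beta=E$ have opposite signs.
- For $A-D$, we have $\beta=1$, and $g_0(w)<0$ exactly when $-E-1<w<-E$. Take $w=0$ if $E>-1$. If $E<-1$, then $g_0(kt)$ tends to $1$ from below, and $w=\lfloor-E\rfloor g_0(kt)$ works for large $k$.

A closed additive semigroup of $\mathbb R$ containing both signs is a group. The closure of $\mathcal W$ is not discrete, so $\mathcal W$ is dense.

By (8), every point of $g_0(\mathcal W)$ is an atom of $\mathcal L$. Hence $\ell(r)>0$ for each $r$. Also by (8),
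$$\mathcal L\ge c_w(g_w)_*\mathcal L\quad\text{with }c_w>0,\qquad w\in\mathcal W.\tag{9}$$
For any open arc $J$, the arcs $g_w(J)$ and $g_0g_w(J)$ with $w\in\mathcal W$ cover $\mathbb P$, so finitely many do. By (9), a lower bound for the mass of balls centered in $J$ therefore extends to all of $\mathbb P$, with constant losses in radius and mass.

**Step 2: Growth of products.** Let $w_1,\dots,w_k$ be independent, with each taking each of the values $0$ and $t$ with probability at least $p>0$. Set $H=g_{w_k}\cdots g_{w_1}$. We claim that for $k\ge k_0(p)$ and every unit vector $v\in\mathbb R^2$,
$$\Pr(\|Hv\|\ge e)\ge p^2/2.\tag{10}$$

Let $\mathcal U(g)f=\sqrt{(g^{-1})'}\;f\circ g^{-1}$ be the unitary action on $L^2(\mathbb P)$. The average of $\mathcal U(g_wg_{w'})$ over $w,w'\in\{0,t\}$ has norm less than one. Otherwise, there are unit vectors $f_j$ on which the four operators asymptotically agree. A weak limit of $|f_j|^2dx$ is then invariant under the translation $x\mapsto x+t$ and under its conjugate by $g_0$. The first invariance forces it to be $\delta_\infty$, and the second forces it to be $\delta_{-\alpha}$.

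Let $H'=g_{w_k}\cdots g_{w_3}$. Grouping the factors in pairs shows that $\|\mathbb E\,\mathcal U(H')\|$ decays exponentially in $k$, uniformly over the permitted laws. Since $\langle\mathcal U(g)1,1\rangle\ge\|g\|^{-1}$, so does $\mathbb E\|H'\|^{-1}$.

For every $v$, two of the four vectors $g_wg_{w'}v$ have different directions. By compactness, their angle is bounded below uniformly in $v$. Given $H'$, one of the four choices of $(w_1,w_2)$ therefore gives $\|Hv\|\ge c\|H'\|$. This proves (10).

**Step 3: Branching amplifies a rare, evenly spread part.** Fix $a\le1/100$. Partition $\mathbb P$ into equal arcs of length between $2a$ and $4a$. Let $\rho$ be the average of the conditional laws of $\mathcal L$ on these arcs. Then
$$\mathcal L\ge\tfrac14\ell(a)\rho,\qquad \rho(B(x,5a))\ge a\quad\text{for all }x.\tag{11}$$
Call a finite measure $\Lambda$ on $SL_2(\mathbb R)$ *admissible* if $\lambda:=\int g_*\rho\,d\Lambda(g)\le\mathcal L$.

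Let $\Lambda$ be admissible with mass $\omega$, and put $\kappa=\operatorname{CP}(d(\mathcal L-\lambda))$. In (8), retain only the configurations with exactly one summand from $\lambda$. This gives
$$\mathcal L\ge de^{-d\omega}\int_{|w|\le w_*}(g_w)_*\lambda\ d\kappa(w).\tag{12}$$
The total variation distance between $\kappa$ and $\operatorname{CP}(d\mathcal L)$ is at most $d\omega$. Since $d>1$, we can fix $w_*\ge|t|$, $\omega_1>0$, $p>0$, and $d_1>1$ such that, whenever $\omega\le\omega_1$,
$$de^{-d\omega}\kappa([-w_*,w_*])\ge d_1,\qquad\kappa(\{0\})\ge p,\qquad\kappa(\{t\})\ge p.$$
Thus (12) produces a new admissible measure. It replaces $g$ by $g_wg$ for an independent bounded $w$, and it multiplies the mass by a factor in $[d_1,d]$.

Suppose that $\Lambda$ is supported on a band $\{s\le\log\|g\|<s+1\}$ with $s\in\mathbb Z$, and that $\omega\le\omega_2:=\omega_1d^{-k}$. Apply (12) $k$ times. For each $g$, apply (10) to its leading left singular vector. Mass at least $d_1^kp^2\omega/2$ then lies in bands with indices from $s+1$ to $s+Ck$. Fix $k$ so large that one of these bands must receive mass at least $2\omega$. Keep that band, and scale its mass down to $\omega_2$ if necessary.

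By (11), we can start this procedure from the identity matrix with mass $\min\{\ell(a)/4,\omega_2\}$. The mass reaches $\omega_2$ after $O(\log(4/\ell(a)))$ rounds and stays there. In every round, the band index increases by at least one and at most a constant. Consequently, for every
$$r\le c\,\ell(a)^C,$$
there is an admissible measure of mass $\omega_2$ supported on $\{r\le\|g\|^{-2}\le Cr\}$.

**Step 4: Combining two scales.** Up to rotations, each such $g$ acts as $x\mapsto\|g\|^{-2}x$. By (11), there is a point $y_g$ with
$$g_*\rho\big(B(y,Car)\big)\ge a\qquad\text{for all }y\in B(y_g,cr).\tag{13}$$
The maps $g_0$ and $g_t$ have different poles, so one of them sends $y_g$ into a fixed bounded real interval. At least half of the mass shares the same choice. By (9), we may thus assume that all $y_g$ lie in this interval, at the cost of constants. On bounded intervals, the angular and Euclidean metrics are comparable.

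Let $|x|<1$, and draw two independent values from $\mathcal L$. We use the admissible part for the second value. Given $g$, the first value lies within $cr$ of $x-y_g$ with probability at least $cr\,\ell(cr)$, after adjusting $c$. By (13), the second value then brings the sum within $Car$ of $x$ with probability at least $a$. Hence
$$(\mathcal L*\mathcal L)\big((x-Car,\,x+Car)\big)\ge c\,ar\,\ell(cr).$$
Equation (8) gives $\mathcal L\ge c\,(g_0)_*(\mathcal L*\mathcal L)$, and Step 1 extends the bound to the whole circle. After rescaling $r$, we obtain constants $c_0\in(0,1)$ and $C_0>1$ such that
$$\ell(C_0ar)\ge c_0\,\ell(r)\qquad\text{whenever }a\le\tfrac1{100},\quad r\le c_0\,\ell(a)^{C_0}.\tag{14}$$
We decrease $c_0$ so that this condition also implies $C_0r\le1$.

**Step 5: Closing the estimate.** First fix a small $a$ and iterate (14) in $r$. This gives $\ell(r)\ge c_ar^{\delta}$ for all $r$, where
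$$\delta=\frac{\log(1/c_0)}{\log(1/(C_0a))}.$$
Choose this $a$ so that $\delta\le1/(2C_0)$.

Now let $a\le1/100$ be arbitrary, and take $r=c_0\ell(a)^{C_0}$. Then
$$\ell(a)\ge\tfrac12\ell(C_0ar)\ge\tfrac{c_0}2\ell(r)\ge c\,r^{1/(2C_0)}\ge c'\,\ell(a)^{1/2}.$$
As $\ell(a)>0$, we conclude that $\ell(a)\ge(c')^2$. ∎

#### Proof of Theorem 2

Let $\mu_o$ be the spectral measure of $e_o$, with Cauchy transform $\mathcal G(z)=(z-M)^{-1}_{oo}$. Cauchy transforms of nonzero finite positive measures have finite nonzero boundary values almost everywhere. By Fubini's theorem, for almost every $E$ the values $\Gamma(\tau;E+i0)$ almost surely exist and satisfy (1).

When $o$ has exactly one child, with infinite subtree $\tau$, we have $\mathcal G=1/(V_E(1)-\Gamma(\tau))$. If $\Gamma(\tau;E+i0)$ is nonreal with positive probability, then $\mathbb E|\operatorname{Im}\mathcal G(E+i0)|>0$. The expected absolutely continuous part of $\mu_o$ thus has positive density at almost every such $E$.

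At almost every other $E\in\mathcal I$, Proposition 1 gives
$$c(E):=\liminf_{t\to\infty}\ t\Pr\big(|\mathcal G(E+i0)|>t\big)>0.$$
Let $J$ be an open interval and $J'\subset J$ compact. On $J'$, the contribution to $\mathcal G$ from outside $J$ is bounded deterministically. The weak-type inequality for Cauchy transforms [Stein, 1993] therefore gives, for all large $t$,
$$t\,\big|\{E\in J':|\mathcal G(E+i0)|>t\}\big|\le C\mu_o(J),$$
with an absolute constant $C$. Take expectations, apply Fatou's lemma, and let $J'\uparrow J$. This yields $\int_Jc(E)\,dE\le C\mu(J)$, so $\mu\ge C^{-1}c(E)\,dE$. ∎

#### Proof of Theorem 3

We first show that repeated filters can concentrate only at countably many frequencies.

**Lemma 1.** *Fix $m$. Let $f_j(\lambda)=v_j^T\Theta_j(\lambda)^{L_j}w_j$, where $\Theta_j$ is as in Definition 1. If $f_j\to0$ in Lebesgue measure on $[-1,1]$, then a subsequence tends to zero at all but countably many points.*

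*Proof.* Call a sequence of functions *tame* if it belongs to one parametrized family definable from algebraic operations, the real exponential, and analytic functions restricted to compact intervals. This structure is o-minimal [van den Dries and Miller, 1994]. In particular, the members of a real tame sequence are continuously differentiable and monotone on a uniformly bounded number of pieces, and their derivatives are tame.

By Helly's selection theorem, we can pass to a subsequence whose breakpoints converge and which converges pointwise in $[-\infty,\infty]$. Outside a finite set, monotonicity then gives two local dichotomies. The absolute values are uniformly bounded or diverge uniformly. They also tend to zero uniformly or are eventually bounded away from zero.

The Jordan decomposition gives
$$f_j=\sum_{k=1}^m c_{jk}\,\zeta_{jk}^{L_j},$$
where the $\zeta_{jk}(\lambda)$ are the distinct nonzero eigenvalues, ordered lexicographically. We pad the sum with $c_{jk}=0$ and $\zeta_{jk}=1$. If $L_j<m$, we instead take the single term $c_{j1}=f_j$ with $\zeta_{j1}=1$. The coefficients are polynomials of degree less than $m$ in $L_j$ and are semialgebraic in the other parameters. Hence $c_{jk}$, $|\zeta_{jk}|^{L_j}$, and $\phi_{jk}=L_j\operatorname{Arg}\zeta_{jk}$ are tame.

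After passing to a subsequence, cover the complement of a finite set by countably many intervals on which each $\phi'_{jk}-\phi'_{jl}$ is eventually monotone, and is uniformly bounded or uniformly divergent. By a diagonal argument, it suffices to treat one such interval.

Group the indices into classes $Q$ with bounded differences, and choose a representative phase $\phi_{jQ}$ for each. Then
$$f_j=\sum_Qa_{jQ}\,e^{i\phi_{jQ}}.$$
The $a_{jQ}$ are tame, because phase differences within a class stay in a fixed bounded interval after subtracting a constant.

Put $a_j=\max_Q|a_{jQ}|$. Along a subsequence, either $a_j\to0$ outside a finite set, which proves the claim, or $a_j\ge c>0$ on some interval $J$. In the second case, we may assume that $a_{jQ}/a_j\to b_Q$ pointwise, with $\max_Q|b_Q|=1$.

Van der Corput's lemma bounds $|\int e^{i\phi}|$ by $C/\min|\phi'|$ on an interval where $\phi'$ is monotone [Stein, 1993]. Thus $e^{i(\phi_{jQ}-\phi_{jQ'})}\to0$ weakly in $L^2(J)$ for $Q\ne Q'$, and
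$$\int_J|f_j/a_j|^2\longrightarrow\sum_Q\int_J|b_Q|^2\ge|J|.$$
But $f_j/a_j$ is bounded by $m$ and tends to zero in measure, a contradiction. ∎

The output of a repeated MIMO-GC is $y=\sum_pf^{(p)}(M)X_{:,p}$. The function $f=\sum_pb_pf^{(p)}$ has the form in Lemma 1, and $f^2\le\sum_p(f^{(p)})^2$. The convergence of $\mu_n$ and $\nu_n$, together with Chebyshev's inequality for the Gaussian terms, gives
$$\operatorname{cor}(y)\le\frac{\varepsilon\,|\int f\,d\nu|}{\big(\varepsilon^2\int f^2d\nu+\int f^2d\mu\big)^{1/2}}.$$

Suppose the theorem fails along $\varepsilon_j\to0$. Scale each filter so that the denominator equals $\varepsilon_j$. Then
$$\int f_j^2\,d\mu\le\varepsilon_j^2,\qquad\int f_j^2\,d\nu\le1,\qquad\Big|\int f_j\,d\nu\Big|\ge c>0.$$
By Theorem 2, Lebesgue measure on $[-1,1]$ is absolutely continuous with respect to $\mu$. Hence $f_j\to0$ in Lebesgue measure. By Lemma 1, a subsequence tends to zero outside a countable set.

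The first inequality also gives convergence to zero at every atom of $\mu$. By Theorem 1, all other points of the countable set have $\nu$-measure zero. Thus $f_j\to0$ $\nu$-almost everywhere. The bound in $L^2(\nu)$ now implies $\int f_j\,d\nu\to0$, a contradiction. ∎

### A.3 Proof for Section 4

#### Proof of Proposition 2

We have $y_L=Q_LXb$, where
$$Q_0=I,\qquad Q_1=A,\qquad Q_{L+1}=AQ_L-(D-I)Q_{L-1}.$$
On a tree, let $A_r$ be the indicator matrix of distance $r$. Then $A^2=A_2+D$, and $AA_r=A_{r+1}+(D-I)A_{r-1}$ for $r\ge2$. Induction gives $Q_L=\sum_{k\le L/2}A_{L-2k}$.

By (2),
$$\mathbb E[\sigma_o(Q_L\sigma)_o]=\sum_{k\le L/2}\theta^{L-2k}\,\mathbb EN_{L-2k}.$$
All terms have the same sign, and $\mathbb EN_r\ge d^r$ under the conditioning on survival. The absolute value is therefore at least $(d|\theta|)^L$.

Counting pairs in generation $r$ by their last common ancestor gives
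$$\mathbb E(A_r\sigma)_o^2\le C\sum_{j=0}^rd^{r+j}\theta^{2j}\le C'(d\theta)^{2r},$$
as $d\theta^2>1$. Hence $\mathbb E(Q_L\sigma)_o^2\le C''(d\theta)^{2L}$. The Gaussian noise contributes variance $\sum_k\mathbb EN_{L-2k}\le Cd^L$. Local convergence and the moment bounds of Appendix A.1 yield
$$\operatorname{cor}(y_L)\ge\frac{c\,\varepsilon(d|\theta|)^L}{\sqrt{\varepsilon^2(d\theta)^{2L}+d^L}},$$
which is the claim. ∎
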